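\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\gr}{\operatorname{graph}}

\begin{document}

\title{A short derivation of exact confidence bands for exponential distribution functions under progressive type-II censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For progressively type-II censored data from a two-parameter exponential distribution, Bedbur and Mies obtained an exact Kolmogorov-Smirnov type confidence band and an explicit form of the associated confidence region. A simpler, self-contained proof of both results is given. The region is found directly as the solution set of a family of linear inequalities, so that no formula for the Kolmogorov distance has to be inverted. The distribution of the statistic then follows from the extrema of a single function on the unit interval. The same coordinates yield the boundaries of three further bands, and the linear description extends to other location-scale families.

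\textbf{Keywords:} confidence region; coverage probability; Kolmogorov distance; location-scale family; order statistics
\end{abstract}

\section{Introduction}

In a progressively type-II censored life test, $n$ units are started together, and a prescribed number $R_j$ of survivors is withdrawn at the $j$-th failure, $1\le j\le m$; see \cite{BalCra}. Since $m$ is often small, exact methods are of particular interest. Among them are confidence bands, which cover the whole graph of the underlying cumulative distribution function (cdf) with a given probability.

Two parametric constructions are classical. One takes the union of the graphs belonging to a confidence region for the parameter; see \cite{Kan,CheIle}, and \cite{HonEscMee,MieBed} for conditions under which the level is preserved. The other, due to Kanofsky and Srinivasan \cite{KanSri}, places a strip of constant width around the estimated cdf. Both were applied to complete exponential samples in \cite{SriKanWha} and to progressively censored ones by Bedbur and Mies \cite{BedMie}. We regard Theorems 3.4 and 3.5 of \cite{BedMie} together as its main result. They give the distribution of the Kolmogorov-Smirnov type statistic and the confidence region generated by it, and they lead to the bands that perform best in the data example of that paper.

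The purpose of this note is a simpler proof of this result. In \cite{BedMie}, the Kolmogorov distance of two exponential cdfs is first computed for a location shift of either sign. The outcome is a maximum of two terms, one of which carries an indicator function. To obtain the region, this formula is inverted, which takes three ranges of the scale parameter for each of the two boundaries and two auxiliary monotonicity arguments.

We avoid the inversion by solving the inequality at each single time point \emph{before} taking the supremum. One boundary of the region is then the minimum of an elementary function, and the other follows by interchanging the two cdfs. As a consequence, the distance itself is needed only for a positive shift, where it is the largest modulus of $w-cw^t$ on $[0,1]$.

Theorems \ref{thm:main} and \ref{thm:regions} below are those of \cite{BedMie}; only the derivation is at issue. Viewing the cdfs of a location-scale family as straight lines is the familiar device of probability paper; cf.\ \cite{CheIle}. Evaluating the distance at a stationary point is also the method of \cite{BedMie}, and this step is shortened rather than replaced. Our comparison is with \cite{BedMie}, which contains the only proof of the full result that we are aware of. For the contents of \cite{Kan,KanSri,SriKanWha,MieBed}, we rely on the account given there.

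The note is organized as follows. Section \ref{s:model} introduces the model and the coordinates. The main theorem is stated in Section \ref{ss:ks}, and the other two theorems of \cite{BedMie} are treated in Section \ref{ss:regions}. Section \ref{s:ext} concerns other location-scale families, and Section \ref{s:concl} concludes. The proofs are in the appendix, and they use no result of \cite{BedMie}.

\section{Progressively type-II censored exponential samples}\label{s:model}

Let $F(z)=\max\{0,1-e^{-z}\}$, $z\in\R$, and
\[
F_{\bvt}(x)=F\Big(\frac{x-\mu}{\sigma}\Big),\qquad \bvt=(\mu,\sigma)\in\Theta=\R\times(0,\infty).
\]
Let $1<m\le n$, let $R_1,\dots,R_m$ be non-negative integers with sum $n-m$, and put $\gamma_j=\sum_{i=j}^m(R_i+1)$, so that $\gamma_1=n$. The observed failure times $X_1\le\dots\le X_m$ have the joint density
\[
\prod_{j=1}^m\frac{\gamma_j}{\sigma}\exp\Big\{-(R_j+1)\frac{x_j-\mu}{\sigma}\Big\}
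=\prod_{j=1}^m\frac{\gamma_j}{\sigma}\exp\Big\{-\gamma_j\frac{x_j-x_{j-1}}{\sigma}\Big\}
\]
for $\mu=x_0\le x_1\le\dots\le x_m$. The maximum likelihood estimator $\hat{\bvt}=(\hat\mu,\hat\sigma)$ has the components
\[
\hat\mu=X_1,\qquad \hat\sigma=\frac1m\sum_{j=2}^m\gamma_j(X_j-X_{j-1});
\]
see \cite{BalCra}. The second form of the density shows the well-known fact that the variables $\gamma_j(X_j-X_{j-1})/\sigma$, with $X_0=\mu$, are independent and standard exponential. Hence, at the true parameter,
\begin{equation}\label{eq:ST}
S=\frac{\hat\mu-\mu}{\sigma}\sim F_{(0,1/n)}
\qquad\text{and}\qquad
T=\frac{\hat\sigma}{\sigma}\sim\Gamma(m-1,1/m)
\end{equation}
are independent, where $\Gamma(a,b)$ is the gamma distribution with shape $a$ and scale $b$.

For an arbitrary $\bvt\in\Theta$ and $x\in\R$, we use the coordinates
\[
s=\frac{\hat\mu-\mu}{\sigma},\qquad t=\frac{\hat\sigma}{\sigma},\qquad z=\frac{x-\hat\mu}{\hat\sigma},
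\]
in which
\begin{equation}\label{eq:lines}
F_{\hat{\bvt}}(x)=F(z)\qquad\text{and}\qquad F_{\bvt}(x)=F(s+tz).
\end{equation}

\section{Confidence bands for the underlying cdf}

A confidence band is a data-dependent set $B\subseteq\R^2$ whose vertical sections are intervals and for which $\{\gr F_{\bvt}\subseteq B\}$ is an event. It has level $1-p\in(0,1)$ if this event has $P_{\bvt}$-probability at least $1-p$ for all $\bvt\in\Theta$, and exact level $1-p$ if equality always holds. For $C\subseteq\Theta$, we write $B_C=\bigcup_{\bvt\in C}\gr F_{\bvt}$.

\subsection{Kolmogorov-Smirnov Type Bands}\label{ss:ks}

Let $K=\sup_{x\in\R}|F_{\hat{\bvt}}(x)-F_{\bvt}(x)|$, where $\bvt$ is the true parameter. By \eqref{eq:ST} and \eqref{eq:lines}, the distribution of $K$ depends on $m$ and $n$ only. Let $d=d_p(m,n)$ be its $(1-p)$-quantile. With the labels of \cite{BedMie}, we set
\begin{align*}
B_4&=\{(x,y)\in\R^2:|F_{\hat{\bvt}}(x)-y|\le d\},\\
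C_4'&=\{\bvt\in\Theta:\gr F_{\bvt}\subseteq B_4\},\\
C_4''&=\{(\mu,\sigma)\in C_4':\mu\le\hat\mu\}.
\end{align*}
The trimmed bands are $B_4'=B_{C_4'}$ and $B_4''=B_{C_4''}$. The main theorem reads as follows.

\begin{theorem}[{\cite[Theorems 3.4 and 3.5]{BedMie}}]\label{thm:main}
Let $p\in(0,1)$.
\begin{itemize}
\item[(a)] With $S$ and $T$ as in \eqref{eq:ST}, we have $K=\max\{U,V\}$ almost surely, where
\begin{align*}
U&=1-e^{-S},\\
V&=|1-T|\exp\Big\{\frac{S-T\ln T}{T-1}\Big\}\big(\mathbf 1_{\{T<1\}}+\mathbf 1_{\{S<\ln T\}}\big).
\end{align*}
Moreover, $0<d<1$, and the bands $B_4,B_4',B_4''$ and the regions $C_4',C_4''$ have exact level $1-p$.
\item[(b)] The regions are given by
\begin{align*}
C_4'&=\{\bvt\in\Theta:u(t)\le s\le o(t)\},\\
C_4''&=\{\bvt\in\Theta:\max\{u(t),0\}\le s\le o(t)\},
\end{align*}
where
\[
u(t)=\begin{cases}h(t),&t<1-d,\\ t\ln(1-d),&t\ge1-d,\end{cases}
\qquad
o(t)=\begin{cases}-\ln(1-d),&t\le\frac1{1-d},\\ h(t),&t>\frac1{1-d},\end{cases}
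\]
and $h(t)=(t-1)\ln(d/|1-t|)+t\ln t$ for $t\neq1$.
\end{itemize}
\end{theorem}

Note that conditioning on $T$ in part (b) gives
\[
P(K\le d)=E\Big[\big(e^{-n\max\{u(T),0\}}-e^{-n\,o(T)}\big)^+\Big].
\]
The proof applies to every $d\in(0,1)$, so the quantile can be computed from a one-dimensional integral. Note also that $K\ge U$ forces $d\ge1-p^{1/n}$. For $m=n=3$ and $p=0.1$, this bound exceeds $0.53$, whereas Table 3 in the arXiv version of \cite{BedMie} lists $0.123$. That table should therefore be recomputed before use; the theorem is not affected.

\subsection{Bands based on Confidence Regions}\label{ss:regions}

For completeness, we also derive the other two theorems of \cite{BedMie}, which are not needed for Theorem \ref{thm:main}. Let $q_1=(1-\sqrt{1-p})/2$ and $q_2=1-q_1$. For $j=1,2$, let $s_j,t_j,r_j,v_j>0$ be the $q_j$-quantiles of $S$, $T$, $S/T$, and $nS+mT$, respectively. Let $c_p$ be the $p$-quantile of $(m+1)\ln T-mT-nS$, and put
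\[
\varphi(t)=\frac{(m+1)\ln t-mt-c_p}{n},\qquad t>0.
\]
The two regions of Wu \cite{Wu} and the minimum area region of \cite{BedKamLen} are
\begin{align*}
C_1&=\{\bvt\in\Theta:s_1\le s\le s_2,\ t_1\le t\le t_2\},\\
C_2&=\{\bvt\in\Theta:r_1\le s/t\le r_2,\ v_1\le ns+mt\le v_2\},\\
C_3&=\{\bvt\in\Theta:0\le s\le\varphi(t)\}.
\end{align*}
Each has exact level $1-p$. For $C_2$, this uses that the ratio and the sum of the independent unit-scale gamma variables $nS$ and $mT$ are independent. The function $\varphi$ is strictly concave, tends to $-\infty$ at both ends of $(0,\infty)$, and is positive somewhere because $1-p>0$. It thus has exactly two zeros $\tau_1<\tau_2$.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{BedMie}}]\label{thm:regions}
For $i=1,2,3$, we have $B_{C_i}=\{(x,y):U_i(x)\le y\le O_i(x)\}$ with
\begin{align*}
U_1(x)&=F\big(s_1+\min_j t_jz\big),&O_1(x)&=F\big(s_2+\max_j t_jz\big),\\
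U_2(x)&=F\Big(v_1\min_j\frac{r_j+z}{nr_j+m}\Big),&O_2(x)&=F\Big(v_2\max_j\frac{r_j+z}{nr_j+m}\Big),\\
U_3(x)&=F(\tau_1z),&O_3(x)&=F(\varphi(t^*)+t^*z),
\end{align*}
where $1/t^*$ is the point of $[1/\tau_2,1/\tau_1]$ nearest to $(m-nz)/(m+1)$. All three bands have level $1-p$, and the level is exact for $i=1,2$.
\end{theorem}

The extremal index $j$ switches at $z=0$ for $C_1$ and at $z=m/n$ for $C_2$, which gives the piecewise formulas of \cite{BedMie}. The boundaries are found essentially as in that paper. Exactness, which is deduced there from a characterization in \cite{MieBed}, is verified directly in the appendix.

\section{Extension to Other Location-Scale Families}\label{s:ext}

The reduction to linear inequalities does not depend on the exponential form. Let $F$ be any continuous cdf that is strictly increasing on $\{0<F<1\}$, let $Q$ be its quantile function, and let $d\in(0,1)$ and $t>0$. Then $F(s+tz)\le F(z)+d$ holds for all $z$ if and only if
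\[
s+tQ(y)\le Q(y+d)\qquad\text{for all }y\in(0,1-d).
\]
Indeed, this is the inequality at $z=Q(y)$. Points with $F(z)\ge1-d$ impose no condition, and points with $F(z)=0$ are covered by letting $y\downarrow0$. Interchanging the two cdfs, we find that $\sup_z|F(s+tz)-F(z)|\le d$ is equivalent to
\[
\sup_{0<y<1-d}\{Q(y)-tQ(y+d)\}\le s\le\inf_{0<y<1-d}\{Q(y+d)-tQ(y)\}.
\]
In particular, the Kolmogorov-Smirnov type region is convex in $(s,t)$ for every such family.

\section{Conclusion}\label{s:concl}

The Kolmogorov-Smirnov type band and its confidence region both come from comparing $w-e^{-s}w^t$ with $d$ for $w\in[0,1]$. Maximizing the modulus over $w$ gives the distribution of the statistic. Solving for $s$ first and then minimizing over $w$ gives the region. Each step takes one derivative, and the case distinction in the boundary $o$ only records whether the minimum is attained at the endpoint $w=1$.

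\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

(a) Almost surely, $S>0$ and $T\ne1$. By \eqref{eq:lines}, $K=\sup_z|F(S+Tz)-F(z)|$. For $z\le0$, the difference equals $F(S+Tz)$, which is non-negative and largest at $z=0$. We may thus restrict to $z\ge0$, and $w=e^{-z}$ gives
\[
K=\max_{0\le w\le1}|k(w)|,\qquad k(w)=w-e^{-S}w^T.
\]
At the endpoints, $k(0)=0$ and $k(1)=U$. The only positive zero of $k'(w)=1-Te^{-S}w^{T-1}$ is
\[
w_*=\exp\Big\{\frac{S-\ln T}{T-1}\Big\},
\]
and $e^{-S}w_*^T=w_*/T$ yields
\begin{equation}\label{eq:value}
|k(w_*)|=|1-T|\,\frac{w_*}{T}=|1-T|\exp\Big\{\frac{S-T\ln T}{T-1}\Big\}.
\end{equation}
Since $S>0$, we have $w_*<1$ exactly if $T<1$ or $S<\ln T$, and these two events are disjoint. Hence, $K=\max\{U,V\}$.

For fixed $T$, both $U$ and \eqref{eq:value} are strictly monotone in $S$, so \eqref{eq:ST} shows that $K$ has no atoms. Moreover, $0<K<1$, because $U>0$ and $|k|<1$ on $[0,1]$. Therefore, $0<d<1$ and $P(K\le d)=1-p$. Finally, for the true parameter,
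\begin{align*}
\{\bvt\in C_4''\}&\subseteq\{\gr F_{\bvt}\subseteq B_4''\}\subseteq\{\gr F_{\bvt}\subseteq B_4'\}\\
&=\{\gr F_{\bvt}\subseteq B_4\}=\{\bvt\in C_4'\}=\{K\le d\},
\end{align*}
and all these sets coincide on the almost sure event $\{S>0\}$.

\medskip
(b) By \eqref{eq:lines}, a parameter with coordinates $s\in\R$ and $t>0$ belongs to $C_4'$ if and only if
\begin{align}
F(s+tz)&\le F(z)+d\qquad\text{for all }z\in\R,\label{eq:up}\\
F(z)&\le F(s+tz)+d\qquad\text{for all }z\in\R.\label{eq:low}
\end{align}
In \eqref{eq:up}, the inequality at $z=0$ implies those at $z<0$. For $z\ge0$ and $w=e^{-z}$, the right-hand side is $1-(w-d)$. The inequality is thus trivial for $w\le d$, and for $w>d$ it says that $s+tz\le-\ln(w-d)$. Hence, \eqref{eq:up} is equivalent to
\[
s\le\inf_{d<w\le1}\psi(w),\qquad \psi(w)=t\ln w-\ln(w-d).
\]
On $(d,1]$, the function $w\psi'(w)=t-w/(w-d)$ increases from $-\infty$ to $t-1/(1-d)$. If $t\le1/(1-d)$, the infimum is therefore $\psi(1)=-\ln(1-d)$. Otherwise, it is attained at the zero $w=td/(t-1)$ of $\psi'$ and equals
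\[
t\ln\frac{td}{t-1}-\ln\frac{d}{t-1}=h(t).
\]
So \eqref{eq:up} means that $s\le o(t)$.

With $s+tz$ as the new variable, \eqref{eq:low} becomes \eqref{eq:up} for the pair $(-s/t,1/t)$. It thus means that $s\ge-t\,o(1/t)$. This bound is $u(t)$, since
\[
-t\,h(1/t)=(t-1)\ln\frac{td}{|1-t|}+\ln t=h(t).
\]
This proves the formula for $C_4'$. The one for $C_4''$ follows because $\mu\le\hat\mu$ is the condition $s\ge0$. \qed

\subsection*{Proof of Theorem \ref{thm:regions}}

Each $C_i$ is compact and connected. By \eqref{eq:lines}, the section of $B_{C_i}$ at $x$ is therefore the interval between the extreme values of $F(s+tz)$ on $C_i$. These are continuous in $z$, so coverage is decided at rational $x$ and is an event.

For the rectangle defining $C_1$, the extreme values are evident. For $C_2$, put $r=s/t$ and $v=ns+mt$. Then
\[
F(s+tz)=F\Big(v\,\frac{r+z}{nr+m}\Big)
\]
is monotone in $r$, and it is non-decreasing in $v$ because $F$ vanishes on $(-\infty,0]$. This gives $U_2$ and $O_2$. On $C_3$, the variable $t$ ranges over $[\tau_1,\tau_2]$, and the minimum is attained at $s=0$, $t=\tau_1$. The maximum is attained on $s=\varphi(t)$. As $\varphi(t)+tz$ has a derivative with the sign of $1/t-(m-nz)/(m+1)$, it is largest at $t=t^*$.

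Since $\bvt\in C_i$ implies $\gr F_{\bvt}\subseteq B_{C_i}$, each band has level $1-p$. It remains to prove the converse implication for $i=1,2$. Let $\gr F_{\bvt}\subseteq B_{C_i}$. For every $c>0$, the point $(\mu+c\sigma,F(c))$ lies on the graph belonging to some $(\mu',\sigma')\in C_i$, so that $\mu+c\sigma=\mu'+c\sigma'$. Hence, for $\alpha,\beta>0$, the value $\alpha\mu+\beta\sigma$ lies between the minimum and the maximum of this linear form on $C_i$. By compactness, these extrema are continuous in $(\alpha,\beta)$, so the same holds for $\alpha,\beta\ge0$. Now $C_1$ is defined by bounds on the forms $\mu+s_j\sigma$ and $\sigma$, and $C_2$ by bounds on the forms $\mu$ and $n\mu+v_j\sigma$. Thus, $\bvt\in C_i$. \qed

\end{document}
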